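# The Optimal Rate of Graph Coarsening for Extreme Laplacian Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarsening shrinks a graph by merging nodes, and its quality is often judged by how far the Laplacian eigenvalues move. We determine how small this movement can be made in the worst case. Select $k\ge2$ eigenvalues of the normalized Laplacian: the $p\ge1$ smallest and the $k-p$ largest. For every $n\ge k$, every weighted graph has a coarsening with at most $n$ supernodes that moves each of them by $O(n^{-2/k})$, and some simple graphs force an average movement of $\Omega(n^{-2/k})$. Both constants are absolute, and the coarsening is computed in polynomial time from the eigenvectors. When the selected eigenvalues lie within $\delta$ of their ends of $[0,2]$ and $n\ge 2k-1$, the worst-case error is $\sqrt\delta/n+\min\{\delta,(\delta/n^2)^{1/k}\}$, up to factors depending on $k$. We also obtain $n$-part versions, sharp up to constants, of the Cheeger inequality, its dual, and the converse of the expander mixing lemma.

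## 1 INTRODUCTION

Many computations on a large graph are run on a small proxy, formed by merging groups of nodes and adding up their edge weights. The same operation appears as the lumping of a reversible Markov chain and as the passage to a quotient matrix. The proxy is useful to the extent that it keeps the spectrum.

Jin, Loukas and JaJa (2020) proposed to measure the loss by a spectral distance, which compares both the head and the tail of the two normalized Laplacian spectra. They bounded this distance by properties of the partition at hand, namely the similarity of merged nodes and a $k$-means cost of the eigenvectors. Such bounds do not say what can be promised in advance. In spectral sparsification, the accuracy attainable on every graph with a given number of edges is known. We answer the corresponding question for coarsening.

The natural approach is to cluster the eigenvectors. This cannot work at a size independent of the graph. An eigenvector may spread its mass over arbitrarily many orders of magnitude, and it is then almost orthogonal to every function with $n$ values.

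We instead multiply all the eigenvectors by one common function, which vanishes outside a few ranges of magnitude. The products may be far from the eigenvectors, but they are exactly orthonormal and have almost the same energies. For error $\epsilon$, rounding them takes about $\epsilon^{-1/2}$ values in each of the $k-1$ nontrivial coordinates, in each of about $\epsilon^{-1/2}$ orders of magnitude. We prove that all these factors are necessary.

The results are as follows.

- The worst-case error on $k$ head and tail eigenvalues with $n$ supernodes is $\Theta(n^{-2/k})$, with absolute constants (Theorem 4.2).
- For fixed $k$ and $n\ge2k-1$, we determine the order of the error in terms of the distance of the eigenvalues from the ends of $[0,2]$. For $k\ge3$ it has a plateau (Theorem 4.3).
- We prove sharp $n$-part forms of three classical inequalities. For example, for $n\ge3$ some coarsening has $\lambda_c(2)\le\lambda(2)+O(\sqrt{\lambda(2)}/n)$ (Corollary 4.4 and Theorem 4.5).

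## 2 RELATED WORK

One line of work controls coarse eigenvalues through properties of the input or of the chosen partition. Loukas and Vandergheynst (2018) and Loukas (2019) use the action of the Laplacian on a fixed eigenspace. Jin et al. (2020) and Chen et al. (2023) use clustering costs. For Markov chains, Djurdjevac et al. (2012) bound the eigenvalue error by the squared projection error of the eigenfunctions. Proposition 6.2 shows that the projection error admits no useful bound in terms of $n$ alone. The underlying logarithmic phenomenon goes back to Bollobás and Nikiforov (2004).

A second line gives guarantees for every graph. It includes the Cheeger inequality (Alon, 1986), its dual (Trevisan, 2012), and their higher-order forms (Lee et al., 2014; Liu, 2015). Li (2026) obtains $k$ disjoint sets of conductance $O(\sqrt{\lambda(k)\log(k+1)})$. Bilu and Linial (2006) recover the second singular value $\sigma$ from a pair of sets, up to a factor $O(\log(2/\sigma))$. These losses do not vanish as more parts are allowed. The regularity lemma of Oveis Gharan and Trevisan (2015) has a vanishing error, but it concerns cuts, and its size depends on the threshold rank.

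Our proofs use several known tools: the IMS localization formula (see Cycon et al., 1987), rounding at a vertex of a polytope (Beck and Fiala, 1981), angular localization (Lee et al., 2014; Liu, 2015), Doob's transform, and a pointwise Sobolev inequality (see Hajłasz, 1996). Splitting an eigenvector by magnitude is also the starting point of Bilu and Linial.

## 3 PRELIMINARIES

A graph $\mathcal G$ has $N$ nodes, a symmetric nonnegative weight matrix $W$, and positive degrees $d(x)=\sum_yW(x,y)$. Loops are allowed. A *simple* graph has $0/1$ weights and no loops. The normalized Laplacian $I-D^{-1/2}WD^{-1/2}$ has eigenvalues $0=\lambda(1)\le\dots\le\lambda(N)\le2$.

The walk operator $A=D^{-1}W$ has eigenvalues $1-\lambda(i)$. It is self-adjoint for the inner product $\langle f,g\rangle=\sum_xd(x)f(x)g(x)/\sum_xd(x)$. Let $\mathbb E$ average over a pair $(x,y)$ drawn with probability proportional to $W(x,y)$, and set
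$$\mathcal E^\pm(f)=\langle f,(I\mp A)f\rangle=\tfrac12\,\mathbb E\,(f(x)\mp f(y))^2 .$$

The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ denote constants that depend only on $k$. Their values may change between occurrences.

### 3.1 Graph Coarsening

A partition of the nodes into cells $S_1,\dots,S_n$ defines the coarse graph $\mathcal G_c$ with weights
$$W_c(i,j)=\sum_{x\in S_i,\,y\in S_j}W(x,y).$$
As in Jin et al., the cells need not be connected. We write $\lambda_c(1)\le\dots\le\lambda_c(n)$ for the normalized Laplacian eigenvalues of $\mathcal G_c$.

### 3.2 Step Functions

A function on $\mathcal G_c$ lifts to a *step function* on $\mathcal G$, which is constant on each cell. Lifting preserves the norm and both energies. The Courant–Fischer theorem therefore gives
$$\lambda_c(i)=\min_{V}\max_{g\in V\setminus0}\frac{\mathcal E^+(g)}{\|g\|^2},\qquad 2-\lambda_c(n+1-i)=\min_{V}\max_{g\in V\setminus 0}\frac{\mathcal E^-(g)}{\|g\|^2},\tag{1}$$
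where $V$ ranges over $i$-dimensional spaces of step functions.

## 4 THE OPTIMAL SPECTRAL DISTANCE

### 4.1 Head and Tail Gaps

Fix $p\ge1$ and $q\ge0$ with $k=p+q\ge2$. The *selected* eigenvalues are the $p$ smallest and the $q$ largest. Whenever we refer to them, both graphs are assumed to have at least $k$ nodes.

**Definition 4.1.** The $k$ *gaps* of a coarsening with $n$ supernodes are
$$\lambda_c(i)-\lambda(i)\quad(i\le p),\qquad \lambda(N+1-j)-\lambda_c(n+1-j)\quad(j\le q).$$
Their maximum is $\mathrm{err}(\mathcal G,\mathcal G_c)$ and their sum is $SD_{p,q}(\mathcal G,\mathcal G_c)$. The *depth* of $\mathcal G$ is $\max\{\lambda(p),\,2-\lambda(N+1-q)\}$, where the second term is omitted if $q=0$.

By (1), the gaps are nonnegative and do not increase when the partition is refined. The partial spectral distance of Jin et al. is $SD_{p,q}$ for a particular split with $p+q=n$.

### 4.2 The Rate for All Graphs

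**Theorem 4.2.** *For all $p,q$ as above and all $n\ge k$:*

1. *Every graph has a coarsening with at most $n$ supernodes and $\mathrm{err}\le Cn^{-2/k}$.*
2. *There is a simple graph on which every coarsening with at most $n$ supernodes has $SD_{p,q}\ge c\,k\,n^{-2/k}$.*

*Proof.* Deferred to Appendix D.

So the worst case is of order $n^{-2/k}$ for both the largest gap and the mean gap, however the eigenvalues are split between head and tail.

### 4.3 Eigenvalues Near the Ends

Graphs with good clusters have small depth, and one expects a smaller error for them. Let $\Delta_{p,q}(n,\delta)$ be the supremum, over graphs of depth at most $\delta$, of the least $\mathrm{err}$ attainable with at most $n$ supernodes.

**Theorem 4.3.** *For $n\ge2k-1$ and $0<\delta\le2$, up to factors depending only on $k$,*
$$\Delta_{p,q}(n,\delta)\asymp\frac{\sqrt\delta}{n}+\min\Big\{\delta,\Big(\frac{\delta}{n^2}\Big)^{1/k}\Big\}.$$

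*Proof.* Deferred to Appendix D.

The error falls like $1/n$ until $n\approx\delta^{-1/2}$. It then stays of order $\delta$ until $n\approx\delta^{-(k-1)/2}$, after which it falls like $n^{-2/k}$. For $k=2$ the three regimes merge, and we obtain $n$-part forms of the Cheeger inequality and its dual.

**Corollary 4.4.** *For $n\ge3$, every graph with $N\ge2$ has a coarsening with at most $n$ supernodes such that*
$$\lambda_c(2)\le\lambda(2)+C\sqrt{\lambda(2)}/n .$$
*It also has one whose largest eigenvalue is at least $\lambda(N)-C\sqrt{2-\lambda(N)}/n$. Both bounds are optimal up to the constant.*

### 4.4 Relative Error for One Eigenvalue

Let $\sigma(\mathcal G)=\max_{i\ge2}|1-\lambda(i)|$, with $\sigma=0$ for a single node. In a good expander $\sigma$ is small, so relative error is the appropriate measure. Put $h(\mathcal G)=\operatorname{arccosh}(1/\sigma(\mathcal G))$.

**Theorem 4.5.** *Let $n\ge3$. Every graph with $0<\sigma(\mathcal G)<1$ has a coarsening with at most $n$ supernodes such that*
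$$\sigma(\mathcal G_c)\ge\frac{\sigma(\mathcal G)}{1+C\,h(\mathcal G)/n}.$$
*For every $h>0$, there is a simple graph with $ch\le h(\mathcal G)\le Ch$ on which every such coarsening has $\sigma(\mathcal G_c)\le\sigma(\mathcal G)/(1+ch/n)$.*

*Proof.* Deferred to Appendix E.

The function $\operatorname{arccosh}(1/\sigma)$ behaves like $\sqrt{2(1-\sigma)}$ near $1$ and like $\log(2/\sigma)$ near $0$. The square root of Cheeger and the logarithm of Bilu and Linial are thus the two extremes of one loss, and $n$ parts divide that loss by $n$.

## 5 ALGORITHMS

We give two constructions. The first is for errors below the depth, and the second is for errors above it.

### 5.1 Windowed Spectral Coarsening

For an integer $\ell\ge1$, let $\Lambda_\ell:\mathbb Z\to\mathbb R$ be the tent $(\ell-|i|)_+$, scaled so that $\sum_i\Lambda_\ell(i)^2=1$.

**Algorithm 1.** *Input:* a graph of depth at most $\delta$, an accuracy $\epsilon$, and orthonormal eigenfunctions $f_1\equiv1,f_2,\dots,f_k$ of $A$ for the selected eigenvalues.

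1. Set $m=\lceil\sqrt{3/\epsilon}\,\rceil$ and $\ell=\lceil3m^2\sqrt{k\delta}\,\rceil$. Put $F=(f_1,\dots,f_k)$, $w(x)=|F(x)|$ and $s(x)=\lfloor m\log w(x)\rfloor$.
2. Form the windows $\phi_j(x)=\Lambda_\ell(s(x)-j)$, $j\in\mathbb Z$, and discard those that vanish identically. Give $\phi_j$ the cost
$$b_j=\tfrac12\mathbb E\big[w(x)w(y)(\phi_j(x)-\phi_j(y))^2\big].$$
3. Find weights $\alpha_j\ge0$, at most $k^2$ of them nonzero, such that
$$\sum_j\alpha_j\langle\phi_jf_a,\phi_jf_b\rangle=\mathbf 1_{a=b}\ \text{ for all }a,b,\qquad\sum_j\alpha_jb_j\le\sum_jb_j .$$
Put $\Phi=(\sum_j\alpha_j\phi_j^2)^{1/2}$ and $g_a=\Phi f_a$.
4. Set the mesh $\gamma(x)=e^{\lfloor s(x)/m\rfloor}/(m\sqrt k)$. For $a=2,\dots,k$ in turn, let $\tilde f_a$ be a vertex of the polytope of functions on $\{\Phi>0\}$ given by these conditions:
   - $\lfloor f_a/\gamma\rfloor\le\tilde f_a/\gamma\le\lfloor f_a/\gamma\rfloor+1$ at every node;
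   - $e_a=\Phi\cdot(\tilde f_a-f_a)$ is orthogonal to all $g_b$, all $Ag_b$, and all earlier $e_b$.
5. Merge the nodes with $\Phi=0$. Make a singleton of each other node at which some $\tilde f_a/\gamma$ is not an integer. Group the remaining nodes by the value of $(s,\tilde f_2,\dots,\tilde f_k)$.

**Analysis.** Step 3 removes all but a few orders of magnitude. The orthogonality in Step 4 makes the rounding error second order and keeps it from accumulating over the $k$ coordinates.

**Proposition 5.1.** *If $0<\delta\le2$ and $0<\epsilon\le\min\{\delta,1\}$, then Algorithm 1 returns a coarsening with $\mathrm{err}\le\epsilon$ and at most $C^k\sqrt\delta\,\epsilon^{-k/2}$ supernodes.*

*Proof.* Deferred to Appendix A.

**Time complexity.** There are at most $2\ell N$ windows. Steps 3 and 4 start from the feasible points $\alpha\equiv1$ and $\tilde f_a=f_a$, and reach a vertex by moving along null vectors of the equality constraints. Given the eigenfunctions, the algorithm uses a number of exact real operations that is polynomial in $N$ and $1/\epsilon$.

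### 5.2 Coarsening with Disjoint Bumps

If an error of order $\delta$ is acceptable, the eigenfunctions can be replaced by functions with disjoint supports. These are rounded one at a time, so their numbers of values add instead of multiplying.

**Proposition 5.2.** *For $n\ge2k-1$, every graph of depth at most $\delta$ has a coarsening with at most $n$ supernodes and $\mathrm{err}\le C_k(\delta+\sqrt\delta/n)$.*

*Proof.* Deferred to Appendix B.

## 6 HARD INSTANCES

Our hard graphs are samples from stochastic block models that approximate a slow Gaussian walk. One coordinate of the walk sets the order of magnitude of the eigenfunctions, and the others set their direction. The number of orders of magnitude is chosen so that discarding most of them costs more than $\epsilon$. An accurate coarsening must then resolve a constant fraction of them at full precision.

**Proposition 6.1.** *Suppose that $0<\delta\le1$ and $0<\epsilon\le c^k\delta$, or that $\delta=1$ and $0<\epsilon\le1$. There is a simple graph of depth at most $\delta$ on which every coarsening with $SD_{p,q}\le k\epsilon$ has at least $c^k\sqrt\delta\,\epsilon^{-k/2}$ supernodes.*

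*Proof.* Deferred to Appendix C.

A related construction shows that Theorem 4.2 has no counterpart for eigenvectors.

**Proposition 6.2.** *For all $n$ and $\eta>0$, there is a simple graph in which $\lambda(2)$ has multiplicity one and has the following property. For every partition into $n$ cells, the projection of its unit eigenfunction on the step functions has norm at most $\eta$.*

*Proof.* Deferred to Appendix E.

## 7 CONCLUSION

With $n$ supernodes, $k$ extreme eigenvalues can always be kept to accuracy of order $n^{-2/k}$, and no better accuracy can be guaranteed. Attaining this rate requires giving up on the eigenvectors. Two questions remain. One is the dependence on $k$ of the constants in Theorem 4.3. The other is the optimal rate when each supernode must be connected.

## References

- N. Alon (1986). Eigenvalues and expanders. *Combinatorica* 6.
- J. Beck and T. Fiala (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.
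- Y. Bilu and N. Linial (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.
- B. Bollobás and V. Nikiforov (2004). Hermitian matrices and graphs: singular values and discrepancy. *Discrete Math.* 285.
- Y. Chen, R. Yao, Y. Yang and J. Chen (2023). A Gromov–Wasserstein geometric view of spectrum-preserving graph coarsening. arXiv:2306.08854.
- H. Cycon, R. Froese, W. Kirsch and B. Simon (1987). *Schrödinger Operators.* Springer.
- N. Djurdjevac, M. Sarich and C. Schütte (2012). Estimating the eigenvalue error of Markov state models. *Multiscale Model. Simul.* 10.
- P. Hajłasz (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.* 5.
- Y. Jin, A. Loukas and J. JaJa (2020). Graph coarsening with preserved spectral properties. *AISTATS*; arXiv:1802.04447.
- J. R. Lee, S. Oveis Gharan and L. Trevisan (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61.
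- Y. Li (2026). A sharp higher-order Cheeger inequality. arXiv:2609.35369.
- S. Liu (2015). Multi-way dual Cheeger constants and spectral bounds of graphs. *Adv. Math.* 268.
- A. Loukas (2019). Graph reduction with spectral and cut guarantees. *JMLR* 20.
- A. Loukas and P. Vandergheynst (2018). Spectrally approximating large graphs with smaller graphs. arXiv:1802.07510.
- S. Oveis Gharan and L. Trevisan (2015). A new regularity lemma and faster approximation algorithms for low threshold rank graphs. *Theory Comput.* 11.
- L. Trevisan (2012). Max cut and the smallest eigenvalue. *SIAM J. Comput.* 41.

# Supplementary Material

Let $\Sigma$ be the diagonal $k\times k$ matrix with $+1$ in the head coordinates and $-1$ in the tail coordinates. If the depth is at most $\delta$, then the map $F$ of Algorithm 1 and $w=|F|$ satisfy
$$w\ge1,\qquad\|w\|^2=k,\qquad\mathcal E^+(w)\le\tfrac12\mathbb E|F(x)-\Sigma F(y)|^2\le k\delta.\tag{2}$$
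We also use that a ball of radius $R$ in $\mathbb R^b$, $b\ge1$, has volume at most $(CR/\sqrt b)^b$.

## A Proof of Proposition 5.1

**The windows are cheap.** The unscaled tent has squared norm at least $2\ell^3/3$, and a shift by one changes $2\ell$ of its entries by one. By the triangle inequality,
$$\sum_j\big(\Lambda_\ell(s-j)-\Lambda_\ell(s'-j)\big)^2\le3(s-s')^2/\ell^2.\tag{3}$$
We have $(s(x)-s(y))^2\le2m^2\log^2(w(x)/w(y))+2$, and $uv\log^2(u/v)\le(u-v)^2$ for $u,v>0$. Using (2) and $m^2\delta\ge1$, we get
$$\sum_jb_j\le\frac3{\ell^2}\big(2m^2\mathcal E^+(w)+k\big)\le\frac{9km^2\delta}{\ell^2}\le\frac1{m^2}.$$

**Step 3 is feasible.** Since $\sum_j\phi_j^2=1$, the weights $\alpha\equiv1$ satisfy the $k(k+1)/2$ equations. The nonnegative solutions form a bounded polytope, because $\sum_j\alpha_j\|\phi_jw\|^2=k$. A vertex of least cost has at most $k(k+1)/2$ nonzero entries.

**Multiplication by $\Phi$ nearly preserves the energies.** The functions $g_a$ are orthonormal by Step 3. Let $Af_a=\mu_af_a$. From
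$$\Phi(x)\Phi(y)=\tfrac12\big(\Phi(x)^2+\Phi(y)^2\big)-\tfrac12(\Phi(x)-\Phi(y))^2$$
we obtain
$$\langle g_a,Ag_b\rangle=\tfrac{\mu_a+\mu_b}2\langle g_a,g_b\rangle-R_{ab},\qquad R_{ab}=\tfrac12\mathbb E\big[f_a(x)f_b(y)(\Phi(x)-\Phi(y))^2\big].$$
The triangle inequality gives $(\Phi(x)-\Phi(y))^2\le\sum_j\alpha_j(\phi_j(x)-\phi_j(y))^2$. For a unit vector $u\in\mathbb R^k$ we have $|u\cdot F|\le w$. Hence $|u^\top Ru|\le\sum_j\alpha_jb_j\le m^{-2}$, and $g=\sum_au_ag_a$ satisfies
$$\mathcal E^\pm(g)\le\sum_a(1\mp\mu_a)u_a^2+m^{-2}.$$

**Rounding.** Put $e_1=0$, and extend each $e_a$ by zero where $\Phi=0$. Since $\Phi$ is a function of $s$, every $g_a+e_a$ is a step function. We have $|e_a|\le\Phi w/(m\sqrt k)$ and $\|\Phi w\|^2=k$, so $\|e_a\|\le1/m$.

The $e_a$ are mutually orthogonal, so $e=\sum_au_ae_a$ has $\|e\|\le1/m$. It is also orthogonal to $g$ and $Ag$. Therefore
$$\|g+e\|\ge1,\qquad\mathcal E^\pm(g+e)=\mathcal E^\pm(g)+\mathcal E^\pm(e)\le\sum_a(1\mp\mu_a)u_a^2+3m^{-2}.$$
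The first inequality shows that there are at least $k$ cells. Apply (1) with $u$ supported on the coordinates of the $i$ smallest eigenvalues, or on those of the $j$ largest. Every gap is then at most $3m^{-2}\le\epsilon$.

**Counting the cells.** Each polytope in Step 4 is a box cut by at most $3k$ equations. A vertex therefore has at most $3k$ coordinates strictly between their bounds, and Step 5 creates at most $3k^2$ exceptional singletons.

On $\{\Phi>0\}$, the integer $r=\lfloor s/m\rfloor=\lfloor\log w\rfloor$ takes at most $k^2(2\ell/m+2)$ values. Fix one of them. The integer vector $(\tilde f_2,\dots,\tilde f_k)/\gamma$ has length at most $(3m+1)\sqrt k$, so by a volume comparison it takes at most $(Cm)^{k-1}$ values. If two nodes share $r$ and this vector, their values of $w$ differ by at most $2e^r/m$. Their values of $m\log w$ then differ by at most $2$, which leaves three possibilities for $s$.

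Since $m\sqrt\delta\ge1$ and $m\le3/\sqrt\epsilon$, the number of cells is at most
$$1+3k^2+3k^2(2\ell/m+2)(Cm)^{k-1}\le C^k\sqrt\delta\,\epsilon^{-k/2}.\qquad\square$$

## B Proof of Proposition 5.2

**Lemma B.1.** *Fix a sign. Let $\psi\ne0$ satisfy $\mathcal E^\pm(\psi)\le R\|\psi\|^2$, and let $m\ge1$ be an integer. There is a nonzero $g$ with values in $\{-m,\dots,m\}$, having the sign of $\psi$ wherever $g\neq0$, such that*
$$\mathcal E^\pm(g)\le(24R+6\sqrt R/m)\|g\|^2 .$$

*Proof.* For $\tau>0$ let $G_\tau(a)=\operatorname{sgn}(a)\cdot\#\{1\le j\le m:|a|>\tau(1+j/m)\}$. This function is odd and nondecreasing. Put $J_\tau=|G_\tau(a)-G_\tau(b)|$. Direct integration gives
$$\int_0^\infty G_\tau(a)^2\,\tau\,d\tau\ge\frac{m^2a^2}8,\qquad\int_0^\infty J_\tau\,\tau\,d\tau\le\frac m2|a-b|(|a|+|b|).$$

We claim that $J_\tau\le1+6m|a-b|/(|a|+|b|)$ for $a\ne b$. If $|a-b|\ge(|a|+|b|)/3$, this follows from $J_\tau\le2m$. Otherwise $a$ and $b$ have the same sign and $\min\{|a|,|b|\}>(|a|+|b|)/3$. Then $J_\tau\ne0$ forces $\tau\ge(|a|+|b|)/6$, and the claim follows because the thresholds are $\tau/m$ apart.

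Consequently
$$\int_0^\infty J_\tau^2\,\tau\,d\tau\le3m^2|a-b|^2+\frac m2|a-b|(|a|+|b|).$$
Take $a=\psi(x)$ and $b=\pm\psi(y)$, and apply Cauchy–Schwarz. This gives
$$\int_0^\infty\mathcal E^\pm(G_\tau\circ\psi)\,\tau\,d\tau\le\big(3m^2R+m\sqrt{R/2}\big)\|\psi\|^2 .$$
Comparing with the integral of $\|G_\tau\circ\psi\|^2$ shows that some $g=G_\tau\circ\psi$ works. $\square$

**Choosing centers.** Let $\theta=F/w$ and $r=1/(40\sqrt k)$. On the unit sphere use the pseudometric $\varrho(z,z')=\min\{|z-z'|,|z-\Sigma z'|\}$. Fix an $r$-net of the sphere, of size $M=M(k)$.

Let $u$ be a unit vector supported on the head coordinates or on the tail coordinates. The function $u\cdot F$ has norm one. Nodes with $|u\cdot\theta|<20r$ contribute at most $1/4$ to its squared norm. So there is a net point $z$ with $|u\cdot z|\ge19r$ such that the nodes with $|\theta-z|\le r$ contribute at least $3/(4M)$.

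Choose $p$ such pairs $(u_i,z_i)$ for the head, taking each $u_i$ orthogonal to the earlier $z_j$. Since $\Sigma u_i=\pm u_i$, the centers are at pairwise $\varrho$-distance at least $19r$. Choose $q$ pairs for the tail in the same way.

**Bumps.** For each pair define
$$\psi=\min\{1,(2-\varrho(\theta,z)/r)_+\}\,(u\cdot F).$$
Since $\varrho(\theta(x),\theta(y))\le2|F(x)-\Sigma F(y)|/w(y)$, we have
$$|\psi(x)\mp\psi(y)|\le(1+2/r)\,|F(x)-\Sigma F(y)|,$$
with the upper sign for the head and the lower sign for the tail. By (2), $\mathcal E^\pm(\psi)\le C_k\delta\|\psi\|^2$.

Bumps of the same kind have disjoint supports. A tail bump meets at most one head bump, since otherwise two head centers would be within $8r$ of each other. Keep all the tail bumps, together with $(p-q)_+$ head bumps that are disjoint from them. Replace these head bumps by their absolute values.

**Rounding.** Apply Lemma B.1 to each kept bump with $m=\lfloor(n-1)/(2k-2)\rfloor$. The level sets form a partition with at most $1+2mq+m(p-q)_+\le n$ cells. Refine it to $k$ cells if it has fewer.

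Since $\mathcal E^+(|g|)\le\mathcal E^-(g)$, there are $p$ disjointly supported step functions with $\mathcal E^+$-quotient at most $C_k(\delta+\sqrt\delta/n)$. There are also $q$ such functions for $\mathcal E^-$. For disjointly supported functions, $\mathcal E^\pm(\sum_i g_i)\le2\sum_i\mathcal E^\pm(g_i)$. By (1), the depth of $\mathcal G_c$ is at most $C_k(\delta+\sqrt\delta/n)$, and this depth bounds every gap. $\square$

## C Proof of Proposition 6.1

### C.1 From Markov operators to simple graphs

Let $(\Omega,\nu)$ be an atomless standard probability space, and let $Q$ be a compact self-adjoint Markov operator on $L^2(\nu)$. Let $\rho$ be a positive function with $\log\rho$ bounded, and let $0<\beta<1$ satisfy
$$\beta\,Q(1/\rho)\le1/\rho.\tag{4}$$
For a finite partition of $\Omega$, let $U$ be the space of functions $u$ such that $\rho u$ is constant on each cell. Let $Q_U$ be the compression of $Q$ to $U$. The eigenvalue lists of $1\oplus\beta Q$ and $1\oplus\beta Q_U$ are understood to be padded with zeros.

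**Lemma C.1.** *For every $\zeta>0$ there is a simple graph with the following properties.*

1. *The $k$ largest and $k$ smallest eigenvalues of its walk operator are within $\zeta$ of those of $1\oplus\beta Q$.*
2. *Every coarsening with $n$ supernodes induces a partition of $\Omega$ into at most $n$ cells. The $i$-th largest eigenvalue of the coarse walk operator exceeds that of $1\oplus\beta Q_U$ by at most $\zeta$. The $i$-th smallest falls below that of $1\oplus\beta Q_U$ by at most $\zeta$.*
3. *If $1$ is a simple eigenvalue of $Q$, then $\lambda(2)$ is simple. The projection of its unit eigenfunction on the step functions has norm at most $\zeta+\|\mathrm{proj}_U1\|$.*

*Proof.* Put $\pi=\rho^{-2}\nu$ and $A_0g=\beta\rho\,Q(g/\rho)$. The map $u\mapsto\rho u$ is an isometry from $L^2(\nu)$ onto $L^2(\pi)$ that carries $\beta Q$ to $A_0$. By (4), $A_01\le1$.

Adjoin an atomless space $\Omega_0$ of large measure $T$. From $\omega\in\Omega$, jump to a uniform point of $\Omega_0$ with the missing probability $1-A_01(\omega)$. Add the reverse jumps required by reversibility. With the remaining probability, a point of $\Omega_0$ moves to a uniform point of $\Omega_0$. The resulting Markov operator $A_1$ is compact and self-adjoint. It is within $O(T^{-1/2})$ in norm of $A_0\oplus J$, where $J$ averages over $\Omega_0$.

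By compactness, there is a finite partition into blocks, refining $\{\Omega,\Omega_0\}$, whose averaging operator $\Pi$ makes $\|\Pi A_1\Pi-A_1\|$ as small as we like. Normalize the total measure to one. Then $\Pi A_1\Pi$ has a symmetric, nonnegative, block-constant kernel $K$ whose rows integrate to one.

Cut the blocks into $N$ pieces in total, each of measure $(1+o(1))/N$. Take the pieces as nodes, and join distinct nodes independently with probability $K/\max K$. With probability tending to one, all degrees are $(1+o(1))N/\max K$, and the adjacency matrix is within $o(N)$ of its mean in operator norm.

So the inner product and walk operator of the graph approximate those of $\Pi A_1\Pi$, uniformly over all functions of the nodes. These functions include the range of $\Pi$, and (i) follows from Courant–Fischer.

For (ii), intersect the cells of the coarsening with $\Omega$ and $\Omega_0$. On the enlarged space of step functions, the compression of $A_0\oplus J$ has the eigenvalues of $\beta Q_U$, the eigenvalue $1$, and zeros. Apply (1).

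For (iii), $\beta$ is an isolated simple eigenvalue of $A_0\oplus J$, with eigenfunction $\rho\oplus0$. By the Davis–Kahan theorem, the eigenfunction of the graph converges to it as the approximation errors tend to zero. $\square$

### C.2 The construction

Let $b=k-2$ if $p\ge2$, and $b=k-1$ if $p=1$. Let $\nu$ be the standard Gaussian measure on $\Omega=\mathbb R^b\times\mathbb R$, with points $\omega=(x,s)$.

Fix $0<t\le\delta/12$. Let $Q$ be the product Gaussian noise operator with correlation $-e^{-t}$ in $q$ coordinates of $x$, correlation $e^{-t}$ in the other coordinates of $x$, and correlation $e^{-2t}$ in $s$. Its eigenfunctions are the product Hermite polynomials. Their eigenvalues are $\pm e^{-t\mathcal N}$, where $\mathcal N$ is the degree in $x$ plus twice the degree in $s$. Set
$$L=\sqrt{\delta/(12t)}\ge1,\qquad\rho=e^{L\arctan s},\qquad\beta=e^{-\delta/2}.$$

The function $\psi=1/\rho$ satisfies $\psi''-s\psi'\le3L^2\psi$. On functions of $s$, the operator $Q$ is the Ornstein–Uhlenbeck semigroup at time $2t$. Hence $Q\psi\le e^{6tL^2}\psi=\psi/\beta$, which is (4).

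Let $Z=(1,x)$ if $p\ge2$, and $Z=x$ if $p=1$. The $k-1$ coordinates of $Z$ are orthonormal eigenfunctions for the $p-1$ largest and $q$ smallest eigenvalues of $Q$. Take the graph of Lemma C.1 with $\zeta=\min\{\epsilon,\delta/3\}$. Its depth is at most $1-\beta e^{-t}+\zeta\le\delta$.

### C.3 An accurate coarsening approximates $Z$

Suppose that a coarsening with $n$ supernodes has $SD_{p,q}\le k\epsilon$. Let $E_+$ and $E_-$ be the projections on the spans of the head and tail coordinates of $Z$. By Lemma C.1, there are projections $\Pi_\pm$ on subspaces of $U$, with $\operatorname{rank}\Pi_\pm\le\operatorname{rank}E_\pm$, such that
$$\sum_\pm\operatorname{tr}\big[\pm Q(E_\pm-\Pi_\pm)\big]\le3k\epsilon/\beta\le5k\epsilon .$$
Here and below we omit a sign for which $E_\pm=0$.

Let $\vartheta=e^{-3t/2}$. The operator $B_\pm=\pm Q-\vartheta I$ is positive on the range of $E_\pm$ and negative on its orthogonal complement. Comparing diagonal blocks gives
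$$\operatorname{tr}\big[|B_\pm|(E_\pm-\Pi_\pm)^2\big]=\operatorname{tr}\big[B_\pm(E_\pm-\Pi_\pm)\big]\le\operatorname{tr}\big[\pm Q(E_\pm-\Pi_\pm)\big].$$
Moreover, $|B_\pm|\ge c\min\{1,t(1+\mathcal N)\}$ on each Hermite polynomial.

For each coordinate $Z_a$ put $v_a=(\Pi_\pm-E_\pm)Z_a$, with the sign belonging to that coordinate. Then $Z_a+v_a\in U$, so the vector $\rho\,(Z+v)$ is constant on each cell. The trace bounds give
$$\sum_a\big\langle v_a,\min\{1,t(1+\mathcal N)\}\,v_a\big\rangle\le Ck\epsilon .$$
Write $v=v^{\rm lo}+v^{\rm hi}$, where the polynomial $v^{\rm lo}$ collects the Hermite terms with $t(1+\mathcal N)\le1$. In $L^2(\nu)$,
$$\|v\|^2+\|\nabla v^{\rm lo}\|^2\le Ck\epsilon/t,\qquad\|v^{\rm hi}\|^2\le Ck\epsilon.\tag{5}$$

### C.4 Counting the cells

Let $K_0$ be a large absolute constant. Assume first that $\epsilon\le K_0^{-k}\delta/12$, and take $t=K_0^k\epsilon$.

Let $\mathcal B\subset\mathbb R^{b+1}$ be the centered ball of radius $24\sqrt k$. Let $\mathcal M(\omega)$ be the supremum of the Lebesgue averages of $|\nabla v^{\rm lo}|\mathbf 1_{\mathcal B}$ over closed balls containing $\omega$. The Gaussian density is at most $1$ everywhere and at least $C^{-k}$ on $\mathcal B$. The weak Hardy–Littlewood inequality, which holds with constant $3^{b+1}$, and (5) give
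$$\nu(\mathcal M>\kappa)\le C^kK_0^{-k/2}/\kappa .$$

Put $\kappa=1/(140\sqrt k)$. Call $\omega$ *good* if
$$|s|\le2,\quad|x|\le10\sqrt k,\quad|Z|\ge\tfrac1{20},\quad|v|\le\tfrac1{100},\quad|v^{\rm hi}|\le C\sqrt{k\epsilon},\quad\mathcal M\le\kappa .$$
The first three conditions fail with total probability below $1/8$. By (5) and Markov's inequality, the good set has measure at least $1/2$ once $C$ and $K_0$ are large.

Let $\omega,\omega'$ be good, and let $z$ be uniform in the ball that has them as antipodal points. This ball lies in $\mathcal B$. For each $a\in(0,1]$, the point $\omega+a(z-\omega)$ is uniform in a ball containing $\omega$. Integrating the gradient along segments shows that the mean of $|v^{\rm lo}(z)-v^{\rm lo}(\omega)|$ is at most $\kappa|\omega-\omega'|$. The same holds for $\omega'$. Therefore
$$\xi:=|v(\omega)-v(\omega')|\le2\kappa|\omega-\omega'|+C\sqrt{k\epsilon}.\tag{6}$$

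Now suppose that the two good points lie in one cell. With $\tau=\rho(s)/\rho(s')$,
$$(Z+v)(\omega')=\tau\,(Z+v)(\omega),\qquad|\log\tau|\ge L|s-s'|/5.\tag{7}$$
If $s=s'$, then $|x-x'|=\xi$, and (6) gives $|x-x'|\le C\sqrt{k\epsilon}$. So every slice of the good part of a cell at fixed $s$ has volume at most $C^k\epsilon^{b/2}$. It remains to bound the range of $s$.

*Case $p=1$.* At good points, $1/25\le|Z+v|\le11\sqrt k$. So (7) gives $|s-s'|\le C\sqrt k/L$.

*Case $p\ge2$.* The first coordinate of (7) reads $\tau=(1+v_1(\omega'))/(1+v_1(\omega))$. Thus $|\tau-1|$ and $|\log\tau|$ are at most $2\xi$. It follows from (7) that
$$|s-s'|\le10\xi/L,\qquad|x-x'|\le\xi+22\sqrt k\,\xi .$$
Hence $|\omega-\omega'|\le35\sqrt k\,\xi$, and (6) becomes $\xi\le\xi/2+C\sqrt{k\epsilon}$. We conclude that $|s-s'|\le C\sqrt{k\epsilon}/L$.

In both cases, the good part of a cell has measure at most $C^k\epsilon^{(k-1)/2}/L$. Therefore
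$$n\ge C^{-k}L\,\epsilon^{-(k-1)/2}\ge c^k\sqrt\delta\,\epsilon^{-k/2}.$$

Finally, suppose that $\delta=1$ and $K_0^{-k}/12<\epsilon\le1$. Take $t=1/12$. By (5), $|v|\le C\sqrt{k\epsilon}$ on a set of measure at least $1/2$. Within this set, fixing the cell and $s$ confines $x$ to a ball of radius $C\sqrt{k\epsilon}$. Hence $n\ge C^{-k}\epsilon^{-b/2}$. This is at least $c^k\epsilon^{-k/2}$, because $k-b\le2$ and $\epsilon>K_0^{-k}/12$. $\square$

## D Proof of Theorems 4.2 and 4.3

**Theorem 4.2.** Every graph has depth at most $2$. Apply Proposition 5.1 with $\delta=2$ and $\epsilon=Cn^{-2/k}$ for a large $C$. If this $\epsilon$ exceeds $1$, any partition into $k$ cells suffices, since all gaps are at most $2$. For the lower bound, apply Proposition 6.1 with $\delta=1$ and $\epsilon=cn^{-2/k}$ for a small $c$. $\square$

**Theorem 4.3, upper bound.** Let $\epsilon=C(\delta/n^2)^{1/k}$ for a large $C$. If $\epsilon\le\min\{\delta,1\}$, use Proposition 5.1. Otherwise the minimum in the theorem is at least $c\delta$, and Proposition 5.2 gives the bound.

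**Theorem 4.3, lower bound.** By monotonicity in $\delta$ we may assume $\delta\le1$. Proposition 6.1 with $\epsilon=c_k\min\{\delta,(\delta/n^2)^{1/k}\}$ gives the second term. If $n\ge c_k/\sqrt\delta$, that term dominates the first up to a factor $C_k$.

For smaller $n$, take the cycle whose length $M$ is the least odd integer at least $3k/\sqrt\delta$. Its depth is at most $\pi^2k^2/(2M^2)\le\delta$, and
$$\mathcal E^\pm(g)=\frac1{2M}\sum_i(g(i)\mp g(i+1))^2 .$$
If a sequence takes at most $r$ values and its ends differ by $a$, then its squared increments sum to at least $a^2/r$. To see this, erase loops and apply Cauchy–Schwarz.

Let $g$ be a step function and put $a=\max|g|\ge\|g\|$. If $g$ has mean zero, two of its values differ by at least $a$. For any $g$, the sequence $(-1)^ig(i)$ takes at most $2n$ values and passes between $a$ and $-a$ in one turn around the cycle. Hence
$$\lambda_c(2)\ge\frac1{2nM},\qquad2-\max_i\lambda_c(i)\ge\frac1{2nM}.\tag{8}$$
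At least one of these two eigenvalues is selected. So $\mathrm{err}\ge1/(2nM)-\delta$, which is at least $c_k\sqrt\delta/n$ when $n\sqrt\delta$ is small in terms of $k$. $\square$

## E Proof of Theorem 4.5 and Proposition 6.2

### E.1 The upper bound

Write $\sigma=\sigma(\mathcal G)$. If $1-\sigma$ is below a small absolute constant, then $h(\mathcal G)\asymp\sqrt{1-\sigma}$ and Corollary 4.4 gives the claim. Otherwise $h(\mathcal G)\asymp H:=\lceil\log_2(2/\sigma)\rceil$.

Let $J$ be the projection on the constants. Choose a sign so that $B=\pm(A-J)$ has a unit eigenfunction $f$ with eigenvalue $\sigma=\|B\|$. For step functions $g,g'$ of any coarsening,
$$|\langle g,Bg'\rangle|\le\sigma(\mathcal G_c)\,\|g\|\,\|g'\|.$$

Let $f_i$ be the restriction of $f$ to $\{2^{iH}\le|f|<2^{(i+1)H}\}$, and put $B_{ij}=\langle f_i,Bf_j\rangle$. We always have $|B_{ij}|\le\sigma\|f_i\|\|f_j\|$. For $i\ge j+2$, the values of $|f_j|$ are at most $(\sigma/2)^{i-j-1}$ times the nonzero values of $|f_i|$. As $A$ and $J$ are Markov operators, this gives $|B_{ij}|\le2(\sigma/2)^{i-j-1}\|f_i\|^2$. Therefore
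$$\sum_{i,j}(i-j)^2|B_{ij}|\le C\sigma .$$

For an integer $m\ge1$ put $g_r=\sum_i\Lambda_m(i-r)f_i$. Then $\sum_r\|g_r\|^2=1$, and (3) gives
$$\sum_r\langle g_r,(\sigma I-B)g_r\rangle\le\frac3{2m^2}\sum_{i,j}(i-j)^2|B_{ij}|\le\frac{C\sigma}{m^2}.$$
So some nonzero $g=g_r$ has $\langle g,(\sigma I-B)g\rangle\le C\sigma\|g\|^2/m^2$.

Obtain $\tilde g$ from $g$ by rounding $|f|$ down to a power of $2^{1/m}$. It has at most $4m^2H$ nonzero values, and it satisfies $|\tilde g-g|\le|g|/m$ and $|\tilde g|\ge|g|/2$. The operator $\sigma I-B$ is positive semidefinite with norm at most $2\sigma$. The triangle inequality for its seminorm yields
$$\langle\tilde g,B\tilde g\rangle\ge\sigma(1-C/m^2)\|\tilde g\|^2.$$
Fix a constant $m_0$ with $C/m_0^2\le1/2$. If $n>4m_0^2H$, take the largest $m$ with $4m^2H<n$. The level sets of $\tilde g$ then prove the claim.

If $n\le4m_0^2H$, take $m=m_0$, so that $\tilde g$ has $M\le CH$ nonzero level sets. If $M<n$ we are done. Otherwise choose, independently and uniformly, two collections of $r=\lfloor(n-1)/2\rfloor$ of these sets. Let $g'$ and $g''$ be the corresponding restrictions of $\tilde g$.

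The mean of $\langle g',Bg''\rangle$ is at least $(r/M)^2\sigma\|\tilde g\|^2/2$. The mean of $\|g'\|\|g''\|$ is at most $(r/M)\|\tilde g\|^2$. So some choice gives a partition with at most $2r+1\le n$ cells and
$$\sigma(\mathcal G_c)\ge\frac{r\sigma}{2M}\ge\frac{c\,n\,\sigma}{H}.\qquad\square$$

### E.2 The lower bound

Throughout, take $\zeta$ in Lemma C.1 small enough that it affects only the constants.

**The case $h\le1$.** Put $\delta=h^2$. If $n\le c/h$, use the odd cycle of Appendix D with $k=2$. It has $\sigma=\cos(\pi/M)$, and (8) gives the claim.

Otherwise use the graph of Appendix C with $(p,q)=(2,0)$ and $\epsilon$ a small multiple of $h/n$. There $Q$ is positive semidefinite, so all walk eigenvalues of $\mathcal G$ and $\mathcal G_c$ are at least $-\zeta$. Thus $\sigma(\mathcal G)$ is within $\zeta$ of $e^{-\delta/2}$, and $\sigma(\mathcal G_c)\le\sigma(\mathcal G)-\epsilon$.

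**The case $h\ge1$.** Let $\Omega=\{1,\dots,L\}\times[0,1]$ with the uniform measure. From $(j,y)$, let $Q$ move $j$ to each existing neighbor with probability $1/4$, leave it in place otherwise, and resample $y$. This operator is positive semidefinite and has spectral gap at least $c/L^2$. Take $\rho=e^{h(j+y)}$ and $\beta=e^{-2h}$, so that (4) holds. By Lemma C.1, it suffices to bound the Rayleigh quotient of $Q$ on $U$.

First, let $\epsilon$ be below a small constant and set $L=\lfloor c/\sqrt\epsilon\rfloor\ge1$. Suppose that some $u\in U$ has quotient at least $1-\epsilon$. Scale $u$ to have mean one, and let $\bar u$ be its average over $y$. Then $\|u-1\|^2\le1/100$ and $\|u-\bar u\|^2\le2\epsilon$. So on at least half of $\Omega$ we have $|u-1|\le1/4$ and $|u-\bar u|\le3\sqrt\epsilon$.

On this part of a cell, $h(j+y)+\log u$ is constant. Hence $j$ takes at most three values, and for each of them $y$ lies in an interval of length $8\sqrt\epsilon/h$. It follows that
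$$n\ge\frac{hL}{48\sqrt\epsilon}\ge\frac{ch}{\epsilon}.$$
Taking $\epsilon$ to be a small multiple of $h/n$ proves the claim for $n\ge h/16$.

Second, let $L$ be arbitrary and put $\psi=1/\rho$. For every $a>0$ we have $\int_{\{\psi\le a\}}\psi\,d\nu\le a/(hL)$. So every cell $S$ satisfies
$$\int_S\psi\,d\nu\le\frac a{hL}+\frac1a\int_S\psi^2\,d\nu .$$
Optimizing over $a$ and summing over the cells gives
$$\|\mathrm{proj}_U1\|^2=\sum_S\frac{(\int_S\psi\,d\nu)^2}{\int_S\psi^2\,d\nu}\le\frac{4n}{hL}.\tag{9}$$
For $L=1$, the operator $Q$ is the projection on the constants, so its quotient on $U$ is at most $4n/h$. This proves the claim for $n<h/16$. $\square$

### E.3 Proposition 6.2

In the last construction take $h=1$ and $L\ge16n/\eta^2$. Apply (9) and Lemma C.1(iii) with $\zeta=\eta/2$. $\square$
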